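# The Price of an Unknown Number of Experts for Swap Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Chernov and Vovk bounded the external regret in terms of the effective number of actions $1/\epsilon$ alone, losing only a constant factor for not knowing it. We determine how far this extends to swap regret. For known $\epsilon$, the $\epsilon$-quantile swap regret can be kept at $O(\sqrt{(T/\epsilon)\ln(1/\epsilon)})$. We prove that for unknown $\epsilon$ the best possible bound has the larger order $\sqrt{T/\epsilon}\,\ln(1/\epsilon)$. We also prove that no bound of the form $F(\epsilon)\sqrt T$ on this regret is compatible with optimal external regret. If $F$ is polynomial in $1/\epsilon$, the external regret with $N$ actions must grow by a factor of order $\sqrt{\ln\ln N}$. A single defensive forecasting strategy matches both lower bounds.

## 1 Introduction

In decision-theoretic online learning [8], Learner repeatedly spreads a unit of weight over $N$ actions and pays the weighted average of their losses. His external regret compares his total loss with that of one action. His swap regret [1] makes a separate comparison for each action $n$: all the weight he gave to $n$ may be redirected, in hindsight, to another action.

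The nominal number $N$ can be misleading, for example when actions are listed many times. The $\epsilon$-quantile regret $R_T^\epsilon$ of [3] therefore compares Learner with the $\lceil\epsilon N\rceil$-th best action, and $1/\epsilon$ serves as the effective number of actions. Chernov and Vovk [4, Theorem 9] found a strategy with

$$R_T^\epsilon\le 2\sqrt{T\ln\frac1\epsilon}+7\sqrt T \tag{1}$$

for all $T$ and $\epsilon$. This order is optimal even for known $\epsilon$ [12]. They also extended (1) to modification rules, with the effective number of *rules* in place of $1/\epsilon$. For swap regret that number is exponential in $N$, so the nominal number of actions returns.

We ask what it costs to remove it. The $\epsilon$-quantile swap regret $S_T^\epsilon$ allows each action either to stay unchanged or to be redirected to its own $\lceil\epsilon N\rceil$-th best replacement. Thus $S_T^{1/N}$ is the usual swap regret. If $\epsilon$ is known, a short argument gives $S_T^\epsilon=O(\sqrt{(T/\epsilon)\ln(2/\epsilon)})$. This is the bound of [1] with the effective number in place of the nominal one, and (1) suggests that it should be attainable for all $\epsilon$ at once.

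It is not. Our main result (Theorem 6 and Corollary 7) says that for large $N$ and $T\ge N^2$, every strategy suffers

$$S_T^\epsilon\ge c\sqrt{T/\epsilon}\,\ln N \tag{2}$$

for some $\epsilon\ge1/N$ and some losses, where $c>0$ is an absolute constant.

Our second lower bound (Theorem 8 and Corollary 9) shows that (1) is itself an obstacle. There is a constant $\epsilon>0$ such that every strategy satisfying (1) can be made to suffer $S_T^\epsilon\ge\sqrt{T\ln N}$, even when $N$ is so large that this is linear in $T$. Any bound $S_T^\epsilon\le\mathrm{poly}(1/\epsilon)\sqrt T$ forces external regret of order $\sqrt{T\ln N\ln\ln N}$.

Both lower bounds have the right order. One strategy (Theorem 10) guarantees, for all $T$ and $\epsilon$,

$$S_T^\epsilon\le28\,\kappa\sqrt{T/\epsilon},\qquad R_T^\epsilon\le28\sqrt{T\kappa\ln(e\kappa)},\qquad\text{where }\kappa=\ln\frac e\epsilon. \tag{3}$$

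The lower bounds rest on one observation. A Learner who moves quickly to a slightly better action exposes that action's regret to the random fluctuations of many mediocre ones. The strategy, which uses defensive forecasting as in [4], moves at the highest speed that is still safe.

Section 2 gives the definitions, and Section 3 prepares the tools. Section 4 treats known $\epsilon$ first, then proves the two lower bounds and (3). Its last subsection compares them with earlier work.

## 2 Notation and Setup

We write $\Delta_N$ for the probability simplex in $\mathbb R^N$, $\vec1$ for the vector of ones, and $x_+=\max\{x,0\}$.

**Protocol 1** Decision-theoretic online learning

> **for** $t=1,2,\dots$ **do**
>  Learner chooses weights $\vec\gamma_t\in\Delta_N$.
>  Reality reveals losses $\vec\omega_t\in[0,1]^N$.
> **end for**

A strategy gives $\vec\gamma_t$ as a function of the earlier losses. In the lower bounds it may depend on $N$ and $T$.

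The regret from action $n$ to action $j$, and the external regret to $j$, are

$$R_T^{n\to j}=\sum_{t=1}^T\gamma_{t,n}(\omega_{t,n}-\omega_{t,j}),\qquad R_T^{\to j}=\sum_{n=1}^NR_T^{n\to j}.$$

For $\epsilon\in(0,1]$, let $R_T^{n,\epsilon}$ and $R_T^\epsilon$ be the $\lceil\epsilon N\rceil$-th largest values, over $j$, of $R_T^{n\to j}$ and $R_T^{\to j}$ respectively. The *$\epsilon$-quantile swap regret* is

$$S_T^\epsilon=\sum_{n=1}^N\bigl(R_T^{n,\epsilon}\bigr)_+ .$$

Call two actions *copies* if they have the same losses at every step; an action is a copy of itself. Suppose that each $n$ in a set $A$ is redirected to an action $\phi(n)$ with at least $\epsilon N$ copies. Then

$$\sum_{n\in A}R_T^{n\to\phi(n)}\le S_T^\epsilon. \tag{4}$$

This is all that the lower bounds use about $S_T^\epsilon$.

For the upper bounds, let $U_\epsilon=\{\vec u\in\Delta_N\mid u_j\le1/(\epsilon N)\text{ for all }j\}$ and

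$$\bar S_T^\epsilon=\sum_n\Bigl(\max_{\vec u\in U_\epsilon}\sum_ju_jR_T^{n\to j}\Bigr)_+,\qquad \bar R_T^\epsilon=\max_{\vec u\in U_\epsilon}\sum_ju_jR_T^{\to j}.$$

Taking $\vec u$ uniform on the best $\lceil\epsilon N\rceil$ actions shows that $S_T^\epsilon\le\bar S_T^\epsilon$ and $R_T^\epsilon\le\bar R_T^\epsilon$. Both barred quantities are subadditive over consecutive intervals of time.

## 3 Supermartingales and Random Environments

Subsections 3.1 and 3.2 serve the upper bounds. The lower bounds need only Subsection 3.3.

### 3.1 Defensive Forecasting with a Threshold

We use the following special case of Levin's lemma [4, Lemma 1].

**Lemma 1.** *Let $q:[0,1]^N\times[0,1]^N\to\mathbb R$ be continuous. Suppose that $\mathrm E_\pi q(\vec\mu,\cdot)\le C$ whenever $\pi$ is a probability measure on $[0,1]^N$ with mean $\vec\mu$. Then some $\vec\mu$ satisfies $q(\vec\mu,\vec\omega)\le C$ for all $\vec\omega$.*

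Fix a horizon $T$. Our algorithm keeps numbers $\theta_{t,n}>0$. At step $t$ it chooses a forecast $\vec\mu_t\in[0,1]^N$ of the losses and plays

$$\gamma_{t,n}=\theta_{t-1,n}\,a_{t,n},\qquad a_{t,n}=(\lambda_t-\mu_{t,n})_+, \tag{5}$$

where the threshold $\lambda_t$ is the unique number for which these weights sum to one. The threshold is monotone in $\vec\mu_t$ and moves by $x$ when $x\vec1$ is added to $\vec\mu_t$, so it is continuous in $\vec\mu_t$. The algorithm then sets

$$\theta_{t,n}=\theta_{t-1,n}\bigl(1+a_{t,n}^2/\Lambda_{t,n}\bigr). \tag{6}$$

Its parameters are the initial values $\theta_{0,n}$ and the numbers $\Lambda_{t,n}\in(0,\infty]$, which may depend on the steps before $t$.

Put $\vec\xi_t=\vec\omega_t-\vec\mu_t$ and

$$G_t^n=\sum_{s\le t}\gamma_{s,n}a_{s,n},\qquad Z_t^{n,j}=\sum_{s\le t}\gamma_{s,n}(\xi_{s,n}-\xi_{s,j}),\qquad Z_t^j=\sum_nZ_t^{n,j}.$$

If $\gamma_{t,n}>0$, then $\mu_{t,n}=\lambda_t-a_{t,n}$. Also $\mu_{t,j}\ge\lambda_t-a_{t,j}$ for every $j$. Hence

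$$R_T^{n\to j}\le Z_T^{n,j}-G_T^n+\sum_{t=1}^T\gamma_{t,n}a_{t,j}. \tag{7}$$

### 3.2 The Supermartingale

For $\theta>0$ and $\vec y\in\mathbb R^N$, let

$$\psi(\theta,\vec y)=\theta\ln\Bigl(1+\frac1N\sum_je^{y_j/\theta}\Bigr).$$

This function is positive and increasing in $\vec y$. It has the form $\theta f(\vec y/\theta)$ with $f$ convex, so it is subadditive in the pair $(\theta,\vec y)$.

Let $\vec Y_t^n$ have coordinates $Y_t^{n,j}=Z_t^{n,j}-\frac34G_t^n$, and define

$$\Psi_t=\sum_n\psi(\theta_{t,n},\vec Y_t^n),\qquad H_t=\frac{\sqrt T}N\sum_j\sum_{i=1}^\infty2^{-i}\exp\Bigl(\frac{iZ_t^j}{\sqrt T}-\frac{i^2t}{2T}\Bigr).$$

The mixture over the rates $i/\sqrt T$ is taken from [4].

**Lemma 2.** *The forecasts can be chosen so that, whatever the losses,*

$$\Psi_T+H_T\le\sqrt T+\ln2\sum_n\theta_{0,n}+\sum_{t=1}^T\sum_n(\theta_{t,n}-\theta_{t-1,n})\,e^{-\Lambda_{t,n}/4}.$$

*Proof.* Consider step $t$. Write $\theta_n=\theta_{t-1,n}$ and drop the index $t$ from $a,\gamma,\xi,\Lambda$. As a function of the current forecast and outcome, let

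$$q(\vec\mu,\vec\omega)=H_t+\sum_n\theta_n\ln\Bigl(1+\frac1N\sum_je^{Y_{t-1}^{n,j}/\theta_n}\,e^{a_n(\xi_n-\xi_j)-a_n^2/2}\Bigr).$$

The series in $H_t$ converges uniformly, so $q$ is continuous.

Under a measure $\pi$ with mean $\vec\mu$, each of the variables $X=\xi_n-\xi_j$ and $X=\vec\gamma\cdot\vec\xi-\xi_j$ is centred and ranges in an interval of length 2. Hoeffding's lemma [2, Lemma A.1] gives $\mathrm E_\pi e^{\eta X-\eta^2/2}\le1$ for all $\eta$. Together with the concavity of the logarithm, this yields $\mathrm E_\pi q(\vec\mu,\cdot)\le H_{t-1}+\Psi_{t-1}$. By Lemma 1 we can choose $\vec\mu_t$ so that $q(\vec\mu_t,\vec\omega)\le H_{t-1}+\Psi_{t-1}$ for every $\vec\omega$.

The $n$-th summand of $q$ equals $\psi(\theta_n,\vec Y_t^n+z\vec1)$ with $z=\gamma_na_n/4$. Let $d=\theta_{t,n}-\theta_n$. If $d=0$, this summand is at least $\psi(\theta_{t,n},\vec Y_t^n)$ by monotonicity. If $d>0$, then $z=\Lambda_nd/4$, and subadditivity gives

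$$\psi(\theta_{t,n},\vec Y_t^n)\le\psi(\theta_n,\vec Y_t^n+z\vec1)+d\ln\bigl(1+e^{-\Lambda_n/4}\bigr).$$

The last term is at most $de^{-\Lambda_n/4}$. Sum over $n$ and $t$, and use $H_0=\sqrt T$ and $\Psi_0=\ln2\sum_n\theta_{0,n}$. □

**Lemma 3.** *For every $\epsilon$,*

$$\bar S_T^\epsilon\le\Psi_T+\sum_n\Bigl(\theta_{T,n}\ln\frac1\epsilon-\frac14G_T^n\Bigr)_++\sum_{t=1}^T\max_{\vec u\in U_\epsilon}\vec u\cdot\vec a_t.$$

*Proof.* For $\vec u\in U_\epsilon$, Jensen's inequality gives

$$\vec u\cdot\vec y\le\theta\ln\sum_ju_je^{y_j/\theta}\le\psi(\theta,\vec y)+\theta\ln\frac1\epsilon.$$

Average (7) over $j$ with weights $u_j$, and apply this inequality with $\vec y=\vec Y_T^n$ and $\theta=\theta_{T,n}$. Then maximize over $\vec u$, take positive parts, and sum over $n$. □

### 3.3 A Crowd with a Hidden Favourite

In the lower bounds we describe Reality's moves by *gains* $g_{t,n}=1-2\omega_{t,n}\in[-1,1]$, so that

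$$2R_T^{n\to j}=\sum_t\gamma_{t,n}(g_{t,j}-g_{t,n}).$$

Both constructions have the following form.

- Reality first draws a random object, the *schedule*. It determines some disjoint *blocks*, each of $\ell$ consecutive steps. Outside the blocks all gains are zero.
- Some actions form the *crowd*. It is divided into $m$ *types*, and actions of one type are copies.
- For each block, one type is drawn uniformly and independently as the *favourite*. During the block the types receive independent gains $\pm1$. These have mean $\Delta=\sqrt{(\ln m)/(2\ell)}\le1$ for the favourite and mean zero for the other types.
- Gains outside the crowd are functions of the schedule and the earlier gains.

Learner's weights depend only on earlier gains. So the expected regret for a redirection determined by the schedule and the favourites can be computed by replacing the crowd's gains by their means.

**Lemma 4.** *At each step of a block, the expected weight on the favourite, given the schedule, is at most $m^{-1/4}$.*

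*Proof.* Condition also on everything before the block. The weight $x_i$ on type $i$ is then a function of the crowd's earlier gains in the block. Let $\mathrm E_0$ be the expectation under which these gains are fair signs. The likelihood ratio for favourite $i$ is $L_i=\prod(1+\Delta g)$, the product being over the earlier gains $g$ of type $i$ in the block. We have $\mathrm E_0L_i^2\le(1+\Delta^2)^\ell\le\sqrt m$. Since $\sum_ix_i\le1$, the expected weight on the favourite is

$$\frac1m\mathrm E_0\sum_iL_ix_i\le\frac1m\mathrm E_0\Bigl(\sum_iL_i^2\Bigr)^{1/2}\le m^{-1/4}.\qquad\square$$

## 4 Regret Bounds

The case of known $\epsilon$ is the benchmark for the rest of the section.

**Theorem 5.** *For given $\epsilon$ and $T$, there is a strategy with*

$$S_T^\epsilon\le2\sqrt{\frac T\epsilon\ln\frac2\epsilon}+\sqrt T.$$

*Proof.* Take $\Lambda_{t,n}=\infty$ and $\theta_{t,n}=\Theta/N$ for a constant $\Theta$. By (5), $\sum_ja_{t,j}=N/\Theta$, so $\vec u\cdot\vec a_t\le1/(\epsilon\Theta)$ on $U_\epsilon$. Lemmas 2 and 3 give

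$$\bar S_T^\epsilon\le\sqrt T+\Theta\ln\frac2\epsilon+\frac T{\epsilon\Theta}.$$

Minimize over $\Theta$. □

### 4.1 Lower Bound for Unknown $\epsilon$

Fix a strategy and $T$. For $1\le d\le N$, let $B(d)$ be the supremum of $S_T^{d/N}$ over all loss sequences. This is a non-increasing function of $d$.

**Theorem 6.** *There is a constant $c>0$ such that the following holds for all sufficiently large $N$ and all $T\ge N^2$. Every strategy with $B(\sqrt N)\le N^{1/3}\sqrt T$ satisfies*

$$\Sigma:=\sum_{1\le h\le\log_2N}h^4\,B\bigl(2^{(h-1)/2}\bigr)\ \ge\ c\sqrt{NT}\,\ln N.$$

The idea is that a small regret to the crowd allows Learner, roughly, only to double his weight on a new action once per block. He therefore needs about $\ln N$ blocks to adopt it. This delay shows in the swap regret if he is concentrated on one other action in the meantime. The intermediate quantiles force him to be.

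*Proof.* Asymptotic notation refers to $N\to\infty$, uniformly in $T\ge N^2$.

*Parameters.* Let $K$ be the largest power of 2 not exceeding $N/8$, and put

$$m=\lfloor\sqrt N/4\rfloor,\qquad b=\Bigl\lfloor\frac{\log_2N}{24}\Bigr\rfloor,\qquad \ell=\Bigl\lfloor\frac T{Kb}\Bigr\rfloor,\qquad\tau=b\ell,$$

$$\delta=\Delta/6,\qquad y=\delta\tau N^{-1/12},$$

with $\Delta$ as in Subsection 3.3. For large $N$ we have $\Delta\le1$, $T/2\le K\tau\le T$, and

$$\delta T\ge\tfrac16\sqrt{TKb(\ln m)/2}=\Omega\bigl(\sqrt{NT}\ln N\bigr). \tag{8}$$

In particular, $\delta\tau\ge\sqrt{T/N}$ and $y\ge2$. The first $K\tau$ steps form $K$ *phases* of $\tau$ steps each.

*Actions.* The crowd has $m$ types with $\lceil\sqrt N\rceil$ copies each, at most $N/2$ actions in all. For each $k\in\{1,\dots,K\}$ there is one action called *prize $k$*. There are also $\lceil2^{\nu(k)/2}\rceil$ copies of *marker $k$*, where $2^{\nu(k)}$ is the largest power of 2 dividing $k$. Since $\sum_k2^{\nu(k)/2}\le2K$, the prizes and markers use at most $4K\le N/2$ actions. The remaining actions are *spare*.

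*Schedule.* A dyadic interval of height $h$ is a set $\{(i-1)2^h+1,\dots,i2^h\}\subseteq\{1,\dots,K\}$. An interval $v$ of height $h\ge1$ has a left half $v^-$ and a right half $v^+$. Each such $v$ is *cut*, independently, with probability $1/(4h^2)$.

Phase $k$ is *idle* if $k\in v^+$ for some cut $v$, and *live* otherwise. Each phase is live with probability at least $1/2$. A live phase consists of $b$ blocks, and an idle phase contains none.

*Gains.* Let $h(k,k')$ be the height of the smallest dyadic interval containing $k$ and $k'$, and let

$$r_h=2\delta-\sum_{i=1}^h\frac\delta{2i^2}\in[\delta,2\delta].$$

In a live phase $k$, spare actions gain $-1$, and the markers and prizes gain as follows.

| | $k'<k$ | $k'=k$ | $k'>k$ |
|---|---|---|---|
| marker $k'$ | $-1$ | $r_0=2\delta$ | $r_{h(k,k')}$ |
| prize $k'$ | $-1$ | $3\delta$ | $0$ |

There is one exception. As soon as the regret from a prize to some crowd action exceeds $y/2$, the prize is *withdrawn*, and it gains $-1$ at all later steps of live phases. That regret can then never decrease. By (4), the number of withdrawn prizes is always at most

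$$2B(\sqrt N)/y\le2N^{11/12}=o(K). \tag{9}$$

*Learner's weight.* We split the expected total weight played in live phases into five parts:

- $M_{\rm fav}$, on the favourite of the current block;
- $M_{\rm prize}$, on the prize of the current phase, while it is not withdrawn;
- $M_{\rm early}$, on markers of later phases;
- $M_{\rm cur}$, on the marker of the current phase;
- $M_{\rm rest}$, on everything else.

They sum to at least $K\tau/2\ge T/4$. Lemma 4 gives $M_{\rm fav}=o(T)$. We bound the other four in turn.

*Step 1: the current prize.* Fix the schedule and a live phase $k$. For each type $i$, let $D_i$ be $y+2$ minus twice the regret from prize $k$ to an action of that type, frozen at the moment of withdrawal. A step changes $D_i$ by at most 2, so $D_i\ge0$ at all times.

Let $\bar D=\mathrm E\frac1m\sum_iD_i$. Before phase $k$ the prize gains zero until it is withdrawn, and the crowd has non-negative means. Hence $\bar D\le y+2$ when the phase begins.

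Consider a block of phase $k$, with favourite $I$. Let $\bar D_0$ be the value of $\bar D$ at its start. Let $x$ be the expected weight given to the prize in this block, up to and including the step that causes withdrawal.

Since $I$ is uniform and independent of the past, $\mathrm ED_I=\bar D_0$ at the start of the block. At its end,

$$0\le\mathrm ED_I=\bar D_0+(3\delta-\Delta)x=\bar D_0-3\delta x.$$

So $3\delta x\le\bar D_0$, and at the end of the block $\bar D\le\bar D_0+3\delta x\le2\bar D_0$. The sum of the values $x$ over the $b$ blocks is therefore at most

$$\frac{2^b(y+2)}{3\delta}\le\tau N^{-1/24}.$$

Thus $M_{\rm prize}=o(T)$.

*Step 2: markers of later phases.* Let $X_v$ be the total weight given to markers in $v^+$ during live phases in $v^-$. Then $M_{\rm early}=\sum_v\mathrm EX_v$. Whether $v$ is cut has no effect before $v^+$ begins, so this event is independent of $X_v$.

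Fix $h\ge1$. For every cut $v$ of height $h$, redirect all markers in $v^+$ to the last marker of $v^-$, which has at least $2^{(h-1)/2}$ copies. Source and target have equal gains in phases before and after $v$. The phases in $v^+$ are idle. In a live phase in $v^-$, the target gains at least $r_{h-1}-r_h=\delta/(2h^2)$ more than the source. Taking expectations in (4),

$$\frac\delta{2h^2}\cdot\frac1{4h^2}\sum_{v\text{ of height }h}\mathrm EX_v\le2B\bigl(2^{(h-1)/2}\bigr).$$

Summing over $h$ gives $\delta M_{\rm early}\le16\Sigma$.

*Step 3: the current marker.* For every prize $k$ that is never withdrawn, redirect marker $k$ to prize $k$. In live phases, each unit of redirected weight loses at most $2\delta$ before phase $k$, wins $\delta$ during phase $k$, and changes nothing afterwards. By (9), the phases with withdrawn prizes contain $o(T)$ steps. Hence

$$\delta\bigl(M_{\rm cur}-o(T)\bigr)-2\delta M_{\rm early}\le2B(1)\le2\Sigma,$$

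and so $\delta M_{\rm cur}\le34\Sigma+o(\delta T)$.

*Step 4: the rest.* Let $M=M_{\rm fav}+M_{\rm prize}+M_{\rm early}+M_{\rm cur}$. We have shown that $\delta M\le50\Sigma+o(\delta T)$.

Redirect every action to marker $K$, which gains at least $\delta$ in all live phases. The actions counted in $M$ have mean gain at most $6\delta$, and those counted in $M_{\rm rest}$ have mean gain at most zero. Thus $\delta M_{\rm rest}-5\delta M\le2B(1)\le2\Sigma$. Altogether,

$$\frac{\delta T}4\le\delta(M_{\rm rest}+M)\le2\Sigma+6\delta M\le302\,\Sigma+o(\delta T).$$

The theorem follows from (8). □

**Corollary 7.** *Let $T\ge N^2$, and suppose that a strategy guarantees $S_T^\epsilon\le\rho\sqrt{T/\epsilon}$ for all $\epsilon\in[1/N,1]$. Then, as $N\to\infty$:*

*(a) $\rho=\Omega(\ln N)$;*

*(b) if $\rho\le(\ln N)^A$ for a constant $A$, the usual swap regret of the strategy is, in the worst case,*

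$$\Omega\Bigl(\frac{\sqrt{NT}\,\ln N}{(\ln\ln N)^5}\Bigr).$$

*Proof.* We have $B(d)\le\rho\sqrt{NT/d}$. In (a) we may assume $\rho\le\ln N$, so in both parts Theorem 6 applies for large $N$.

The $h$-th term of $\Sigma$ is at most $\rho\sqrt{NT}\,h^42^{-(h-1)/4}$. Summing over $h$ gives $\Sigma=O(\rho\sqrt{NT})$, which proves (a).

In (b), there is $h_0=O(\ln\ln N)$ such that the terms with $h>h_0$ sum to at most $\sqrt{NT}$. The remaining terms sum to at most $h_0^5B(1)$. □

Part (a) is (2). By part (b), a strategy that adapts to $\epsilon$ even up to polylogarithmic factors cannot keep the classical swap regret bound $O(\sqrt{NT\ln N})$.

### 4.2 Lower Bound for the External Regret

**Theorem 8.** *Let $m\ge2^{12}$ be an integer, $N\ge4m$ and $T\ge\ln m\,\log_2N$. For every strategy there are losses with*

$$R_T^{1/N}+S_T^{1/(4m)}\ge\frac1{32}\sqrt{T\ln N\ln m}.$$

*Proof.* Let $J=\lfloor\log_2N\rfloor-1$ and $\ell=\lfloor T/J\rfloor$. Then $J\ge\ln N$, $J\ell\ge T/2$ and $\Delta\le1$. Put $\delta=\Delta/4$.

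The crowd has $m$ types with $\lceil N/(4m)\rceil$ copies each, at most $N/2$ actions in all. Let $A_1$ be a set of $2^J\le N/2$ other actions. The schedule is a chain $A_1\supset\dots\supset A_{J+1}$ in which $A_{r+1}$ is a uniformly random half of $A_r$. The first $J\ell$ steps form $J$ blocks. In block $r$, the actions in $A_r$ gain $\delta$, and all other actions outside the crowd gain $-1$.

Let $X$ be the expected weight on $A_r$ during block $r$, summed over $r$. By Lemma 4, the expected total weight on favourites is at most $J\ell/8$. So Learner's expected gain is at most $\delta X+\delta J\ell/2$. The single action in $A_{J+1}$ gains $\delta J\ell$, whence

$$2\,\mathrm ER_T^{1/N}\ge\delta J\ell/2-\delta X. \tag{10}$$

Now redirect each $n\in A_r\setminus A_{r+1}$ to a copy of the favourite of block $r$. Redirect each crowd action to itself, and all remaining actions to a fixed crowd action. Every target has non-negative mean gain at every step.

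Consider a unit of weight given to $n\in A_r$ during block $r$. Given the past, with probability $1/2$ we have $n\notin A_{r+1}$, and then the redirection wins $\Delta-\delta=3\delta$ in the mean. Otherwise it loses at most $\delta$. On average it wins at least $\delta$. Weight outside $A_r$ makes a non-negative contribution. By (4),

$$2\,\mathrm ES_T^{1/(4m)}\ge\delta X. \tag{11}$$

Adding (10) and (11),

$$\mathrm E\bigl(R_T^{1/N}+S_T^{1/(4m)}\bigr)\ge\frac{\delta J\ell}4=\frac1{16}\sqrt{\frac{J\cdot J\ell\,\ln m}2}\ge\frac1{32}\sqrt{T\ln N\ln m}.\qquad\square$$

**Corollary 9.** *Fix constants $C,A>0$.*

*(a) There is $\epsilon>0$, depending only on $C$, with the following property. If $N\ge1/\epsilon$ and $T\ge\ln(1/\epsilon)\log_2N$, then every strategy that guarantees $R_T^{1/N}\le C\sqrt{T\ln N}$ suffers $S_T^\epsilon\ge\sqrt{T\ln N}$ for some losses.*

*(b) Let $T\ge\ln^2N$. If a strategy guarantees $S_T^\epsilon\le C\epsilon^{-A}\sqrt T$ for all $\epsilon$, then its worst-case external regret is $\Omega(\sqrt{T\ln N\ln\ln N})$ as $N\to\infty$.*

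*Proof.* For (a), apply Theorem 8 with $m=\lceil\exp((32C+32)^2)\rceil$ and put $\epsilon=1/(4m)$. For (b), take $m=\lfloor(\ln N)^{1/(2A)}\rfloor$. Then $S_T^{1/(4m)}\le C4^A\sqrt{T\ln N}$, which is of smaller order than the bound of Theorem 8. □

**Remark 1.** In (a) one may take $N=2^{\lfloor T/\ln(1/\epsilon)\rfloor}$ for large $T$. So any strategy satisfying (1) can be made to suffer quantile swap regret linear in $T$ at a constant quantile.

### 4.3 Matching Upper Bounds

**Theorem 10.** *There is a strategy that guarantees both bounds in (3) for all $T$ and all $\epsilon\in(0,1]$.*

*Proof.* We first fix $T$ and prove (3) for $\bar S_T^\epsilon$ and $\bar R_T^\epsilon$, with 8 in place of 28. Write $\theta_{t,n}=\sqrt T\,w_{t,n}/N$ and $W_t=\frac1N\sum_nw_{t,n}$. Use the algorithm of Section 3 with

$$w_{0,n}=1,\qquad\Lambda_{t,n}=8\ln\bigl(e\min\{w_{t-1,n},W_{t-1}\}\bigr).$$

Since $\sum_n\theta_{t-1,n}\ge1$, we have $\lambda_t\le2$ and $a_{t,n}\le2$. So $w_{t,n}$ and $W_t$ are non-decreasing in $t$ and grow by a factor of at most $3/2$ per step. From (5), (6) and the inequality $x\le\frac54\ln(1+x)$ on $[0,\frac12]$, we get

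$$G_T^n=\sum_t\Lambda_{t,n}(\theta_{t,n}-\theta_{t-1,n}),\qquad a_{t,n}^2\le\frac54\Lambda_{t,n}\ln\frac{w_{t,n}}{w_{t-1,n}}. \tag{12}$$

*The supermartingale.* We have $e^{-\Lambda_{t,n}/4}\le e^{-2}(w_{t-1,n}^{-2}+W_{t-1}^{-2})$. Also

$$\sum_t\frac{w_{t,n}-w_{t-1,n}}{w_{t-1,n}^2}\le\frac32\sum_t\Bigl(\frac1{w_{t-1,n}}-\frac1{w_{t,n}}\Bigr)\le\frac32,$$

and the same holds for $W_t$. Lemma 2 gives

$$\Psi_T+H_T\le(1+\ln2+3e^{-2})\sqrt T\le3\sqrt T. \tag{13}$$

*Swap regret.* We estimate the two sums in Lemma 3. By (12),

$$\theta_{T,n}\ln\frac1\epsilon-\frac14G_T^n=\theta_{0,n}\ln\frac1\epsilon+\sum_t\Bigl(\ln\frac1\epsilon-\frac{\Lambda_{t,n}}4\Bigr)(\theta_{t,n}-\theta_{t-1,n}).$$

A term of the last sum can be positive only if $w_{t-1,n}\le\epsilon^{-1/2}$ or $W_{t-1}\le\epsilon^{-1/2}$. Over the steps of the first kind, $w_{t,n}$ increases by at most $\frac32\epsilon^{-1/2}-1$. Over the steps of the second kind, $W_t$ increases by at most the same amount. Hence the first sum in Lemma 3 is at most $3\sqrt{T/\epsilon}\ln(1/\epsilon)$.

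For the second sum, call $j$ *light* at step $t$ if $w_{t-1,j}\le1/\epsilon$. Let $\vec u\in U_\epsilon$. If $j$ is not light, then $u_j\le w_{t-1,j}/N$, so $u_ja_{t,j}\le\gamma_{t,j}/\sqrt T$. Applying the Cauchy–Schwarz inequality to the light actions,

$$\vec u\cdot\vec a_t\le\frac1{\sqrt T}+\Bigl(\frac1{\epsilon N}\sum_{j\text{ light}}a_{t,j}^2\Bigr)^{1/2}.$$

By (12), the sum of $a_{t,j}^2$ over the steps at which $j$ is light is at most $10\kappa\ln(3/(2\epsilon))\le10\kappa^2$. A second use of Cauchy–Schwarz, now over $t$, bounds the second sum in Lemma 3 by $\sqrt T+\kappa\sqrt{10T/\epsilon}$. With (13), we obtain $\bar S_T^\epsilon\le8\kappa\sqrt{T/\epsilon}$.

*External regret.* Fix $\vec u\in U_\epsilon$ and write $W=W_T$. Summing (7) over $n$,

$$\sum_ju_jR_T^{\to j}\le\sum_ju_jZ_T^j+\sum_t\vec u\cdot\vec a_t-\sum_nG_T^n. \tag{14}$$

Keep only the terms with $i=\lceil\sqrt\kappa\,\rceil$ in $H_T$. Then (13) and Jensen's inequality give

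$$\sum_ju_jZ_T^j\le\sqrt T\Bigl(\frac i2+\ln2+\frac{\ln(3/\epsilon)}i\Bigr)\le3\sqrt{T\kappa}.$$

By (12), $\sum_ta_{t,j}^2\le10\ln(eW)\ln w_{T,j}$ and $\sum_nG_T^n\ge8\sqrt T(W-1)$. By concavity, $\sum_ju_j\ln w_{T,j}\le\ln(W/\epsilon)$. Cauchy–Schwarz now bounds the last two terms of (14) together by

$$\sqrt T\Bigl(\sqrt{10\ln(eW)\ln(W/\epsilon)}-8(W-1)\Bigr).$$

If $W\le\kappa$, the bracket is at most $\sqrt{20\kappa\ln(e\kappa)}$. If $W>\kappa$, it is at most $\sqrt{20}\,W-8(W-1)\le\sqrt{20}$. In both cases $\bar R_T^\epsilon\le8\sqrt{T\kappa\ln(e\kappa)}$.

*Unknown horizon.* The bounds for horizon $T$ also hold at earlier steps, because appending zero losses changes no regret. Restart the algorithm with horizons $1,2,4,\dots$. By subadditivity, the constant 8 becomes at most $8/(1-2^{-1/2})<28$. □

**Remark 2.** The proofs of Theorems 5 and 10 are unchanged if $1/N$ is replaced by positive prior weights $p_n$ summing to one, with quantiles measured by these weights.

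### 4.4 Discussion of the Bounds

Corollary 7(a) and Theorem 10 show that for $T\ge N^2$ the best factor $\rho$ in $S_T^\epsilon\le\rho\sqrt{T/\epsilon}$ is $\Theta(\ln N)$. In particular, the factor $\kappa$ in (3) cannot be replaced by a non-increasing function of $\epsilon$ of smaller order. By Corollary 9(b), the factor $\sqrt{\ln(e\kappa)}$ cannot be reduced in order either, even if the swap bound is weakened to an arbitrary polynomial in $1/\epsilon$ times $\sqrt T$.

Theorem 10 of [4] can be applied to the list of $(2N)^N$ rules in which each action has its $N$ possible targets and $N$ further options of staying unchanged. At least a fraction $(\epsilon/2)^N$ of these rules have regret at least $S_T^\epsilon$. This gives $S_T^\epsilon\le2\sqrt{NT\ln(2/\epsilon)}+7\sqrt T$, which is polynomial in the nominal number of actions.

The closest later results are those of Lu, Sun and Zhang [11] and of Hait, Li, Luo and Zhang [9]. They combine quantile bounds on the external regret with bounds that adapt to the complexity of a modification rule. Their complexity counts nominal actions, and it can be of order $N$ for a rule with only two targets. The algorithm of [11] has optimal external regret, so by Corollary 9(a) it satisfies no bound $S_T^\epsilon\le F(\epsilon)\sqrt T$ with $F$ independent of $N$.

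Lower bounds for the usual swap regret appear in [1, 10] and, for Protocol 1 and $T\ge N$, in [5, 14], where the order $\sqrt{NT}$ is established up to logarithmic factors. Those bounds apply to all strategies, so they cannot exceed the upper bound $O(\sqrt{NT\ln N})$ of [1]. Corollary 7(b) exceeds it for strategies that adapt to $\epsilon$.

Several of our devices come from earlier work. Freezing a regret by giving an action the worst loss goes back to [1]. The randomly skipped tree of markers is adapted from [14]; see also [5]. Responding to forecasts in order to control internal regret is the idea of [7]. The multiplicative growth in (6) resembles coin betting [13], and the sets $U_\epsilon$ are the smooth deviations of [6].

Three questions remain. First, we do not determine the exact order for known $\epsilon$; our results show that not knowing it costs at least a factor of order $\sqrt{\ln(1/\epsilon)}$. Second, Theorem 6 uses the option of leaving actions unchanged, whereas the proof of Theorem 8 applies equally to $\sum_nR_T^{n,\epsilon}$ without positive parts. We do not know the best uniform bound for that smaller quantity. Third, the forecasts in Theorem 10 come from a fixed-point argument, and we give no efficient method for finding them.

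## References

[1] A. Blum and Y. Mansour. From external to internal regret. *Journal of Machine Learning Research* 8, 2007.

[2] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[3] K. Chaudhuri, Y. Freund and D. Hsu. A parameter-free hedging algorithm. *NIPS*, 2009.

[4] A. Chernov and V. Vovk. Prediction with advice of unknown number of experts. arXiv:1006.0475, 2010.

[5] Y. Dagan, C. Daskalakis, M. Fishelson and N. Golowich. From external to swap regret 2.0: an efficient reduction for large action spaces. *STOC*, 2024.

[6] C. Daskalakis, N. Golowich, N. Haghtalab and A. Shetty. Smooth Nash equilibria: algorithms and complexity. *ITCS*, 2024.

[7] D. Foster and R. Vohra. Calibrated learning and correlated equilibrium. *Games and Economic Behavior* 21, 1997.

[8] Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences* 55, 1997.

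[9] S. Hait, P. Li, H. Luo and M. Zhang. Comparator-adaptive Φ-regret: improved bounds, simpler algorithms, and applications to games. arXiv:2505.17277, 2025.

[10] S. Ito. A tight lower bound and efficient reduction for swap regret. *NeurIPS*, 2020.

[11] Z. Lu, Y. J. Sun and Z. Zhang. Sparsity-based interpolation of external, internal and swap regret. arXiv:2502.04543, 2025.

[12] J. Negrea, B. Bilodeau, N. Campolongo, F. Orabona and D. Roy. Minimax optimal quantile and semi-adversarial regret via root-logarithmic regularizers. *NeurIPS*, 2021.

[13] F. Orabona and D. Pál. Coin betting and parameter-free online learning. *NIPS*, 2016.

[14] B. Peng and A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. *STOC*, 2024.
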